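# THE CONDITION NUMBER OF RECTANGULAR CAUCHY MATRICES WITH RANDOM REAL OR COMPLEX NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy matrices $C=[1/(x_i-y_j)]\in\mathbb C^{m\times n}$ with random nodes are used to test accurate least squares algorithms, and their observed condition numbers spread over a hundred orders of magnitude. We study their growth when the nodes are independent and $m/n$ has a finite limit. If all nodes are standard complex Gaussian and the limit exceeds one, then $\kappa_2(C)=n^{m/(m-n)+o(1)}$ in probability. For real Gaussian nodes the growth is also polynomial, with an exponent given by an explicit transcendental equation. More generally, let the $y_j$ be standard Gaussian, or uniform on a real interval, and let the $x_i$ have any bounded, almost everywhere continuous density on the same field. Then the smallest local oversampling ratio $\rho$ governs a sharp transition. For $\rho<1$ the condition number is at least exponential in $n$. For $\rho>1$ we find its exact polynomial exponent, and also that of the $\lceil n^\alpha\rceil$-th smallest singular value for every $0\le\alpha<1$.

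**Key words.** Cauchy matrices, condition numbers, Green functions, large deviations, least squares problems, random matrices

**AMS subject classifications.** 15A12, 15B05, 31A15, 60B20, 65F20, 65F35

## 1. Introduction

Fitting data at *samples* $x_1,\dots,x_m$ by a rational function with prescribed *poles* $y_1,\dots,y_n$ leads to a least squares (LS) problem with the Cauchy matrix
$$C=\Big[\frac1{x_i-y_j}\Big]\in\mathbb C^{m\times n},\qquad m\ge n.\tag{1.1}$$
These matrices are a standard example of ill conditioning. Castro-González, Ceballos, Dopico, and Molera [5] showed how to solve such problems accurately by means of the rank-revealing decomposition of [9]. They tested their method on nodes drawn from normal and uniform distributions, with $m\le100$, and reported condition numbers from about $1$ to about $10^{100}$. This spread raises a question that does not seem to have been asked: how ill conditioned is a random rectangular Cauchy matrix?

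The available theory concerns other situations. When samples and poles lie in separated sets, the singular values decay geometrically [3]. Exponential lower bounds and rates for deterministic Vandermonde matrices and their relatives are given in [12, 14]. Polynomial LS problems with suitably distributed random samples are well conditioned, in an orthonormal basis, once $m$ is a large enough multiple of $n\log n$ [2, 6]. The closest work is that of Tucci and Whiting [15], who bounded the smallest singular value of a square Vandermonde matrix with random nodes on the unit circle by $n\exp(-c\sqrt n)$. None of these results determines the conditioning of (1.1) when two random sets of nodes are interspersed, or even decides whether it is polynomial.

Suppose first that all nodes are independent standard complex Gaussian variables and that $m/n\to\rho\in(1,\infty)$. We will prove that, in probability,
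$$\kappa_2(C)=n^{\frac{m}{m-n}+o(1)}.\tag{1.2}$$
For real Gaussian nodes the answer is
$$\kappa_2(C)=n^{1+1/\theta+o(1)},\qquad\text{where}\quad\int_0^\infty\frac{e^{\theta v}-\rho\,e^{-\theta v}}{\cosh v}\,dv=0.\tag{1.3}$$
With twice as many rows as columns, the exponent is $2$ for complex nodes and about $4.45$ for real ones. Both formulas are cases of Theorem 6.1. That theorem also describes the other small singular values, allows samples and poles to have different distributions, and locates the transition to exponential ill conditioning. It applies to all four pairs of node distributions used in [5].

The reason for (1.2) is the following. Rescale a small disc to the unit disc, and suppose that it contains on average $\pi N$ poles and $\pi\rho N$ samples. The quotient of Blaschke products with these poles and with zeros at the samples has modulus one on the circle. Its modulus at the center is $e^Z$, where $Z=\sum\log|x_i|-\sum\log|y_j|$. A large value of $Z$ gives an approximate null vector of $C$. For Poisson nodes,
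$$\log\mathbb E\,e^{sZ}=\pi Ns\Big(\frac1{2-s}-\frac\rho{2+s}\Big),$$
which vanishes at $s=\theta=2(\rho-1)/(\rho+1)$. Among about $n/\log n$ disjoint discs of suitable size, the best therefore has $e^Z\approx n^{1/\theta}$.

Most of the work lies in showing that no other configuration does better. We reduce arbitrary rational functions to Green functions, and prove that the disc and the interval are extremal among sets of any shape. Several ingredients are classical. That zeros must follow the sample points wherever a function is large is the principle behind Rakhmanov's constrained equilibrium problem [13]. The extremal property uses Carleman's isoperimetric argument [4] in the plane. On the line it uses harmonic majorants in a strip, in the manner of Davis [7] and Baernstein [1]. The role of rare regions is familiar from Lifshitz tails of random operators.

Section 2 fixes the model and the notation. Section 3 proves the extremal property, and Section 4 turns it into a deterministic bound for rational functions. Section 5 contains the probabilistic estimates. The main theorem is proved and applied to the test matrices of [5] in Section 6, and Section 7 lists open questions.

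## 2. Preliminaries and basic concepts

Let $\mathbb F=\mathbb R$ and $d=1$, or $\mathbb F=\mathbb C$ and $d=2$. Integrals with no measure indicated are taken with respect to Lebesgue measure on $\mathbb F$. We write $L=\log n$, and $K$ denotes a constant that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. A random quantity equals $n^{a+o(1)}$ if it lies w.h.p. between $n^{a-\epsilon}$ and $n^{a+\epsilon}$ for every $\epsilon>0$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$.

**Definition 2.1.** *A random Cauchy matrix is a matrix (1.1) with independent nodes in $\mathbb F$, where $m/n$ has a finite limit and:*

- *the poles have density $q(t)=(2\pi)^{-d/2}e^{-|t|^2/2}$, or else $d=1$ and $q$ is the uniform density on $[0,1]$;*
- *the samples have a bounded density $p$ that is continuous almost everywhere.*

*Its oversampling ratio is*
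$$\rho=\Big(\lim\frac mn\Big)\operatorname*{ess\,inf}_{q>0}\frac pq .$$

For $c\in\mathbb C^n$ put $r_c(z)=\sum_jc_j/(z-y_j)$, so that $(Cc)_i=r_c(x_i)$. In a rescaled coordinate $t=(z-z_0)/\ell$, the rational function with the same residues is $\ell r_c$.

We use two elementary probabilistic facts. First, if $n$ is replaced by an independent Poisson number of mean $(1\pm\epsilon)n$, the poles become a Poisson process of intensity $(1\pm\epsilon)nq$. W.h.p. this process contains, respectively is contained in, the original set. The same holds for the samples. Combined with thinning and superposition, we call this *Poisson comparison*. Second, a ball whose expected number of nodes is $O(L\log^2L)$ contains more than $L^2$ nodes with probability $O(e^{-L^2})$.

A set $S\subset\mathbb F$ is *admissible* if it contains $0$ and is the interior, in $\mathbb F$, of a finite union of closed dyadic intervals or squares. Let $\Omega$ be the component of $\mathbb C\setminus(\mathbb F\setminus S)$ containing $0$. Let $g=g_S$ be its Green function with pole at $0$, extended by zero, and let $\omega$ be its harmonic measure at $0$. We need the following standard facts [10]. The function $g$ is continuous on $\mathbb C\setminus\{0\}$, tends to zero at infinity, increases with $S$, and satisfies
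$$g(z)=\int\log|1-\tau/z|\,d\omega(\tau),\qquad z\ne0.\tag{2.1}$$
This is Frostman's theorem after the inversion $z\mapsto1/z$. Moreover, $\omega$ gives mass at most $K\sqrt\epsilon$ to any disc of radius $\epsilon$, and for $d=1$ its density is $O(\tau^{-2})$ at infinity. Hence
$$\sup_{z\in\mathbb C}\int\Big(\frac{1+|\tau|}{|\tau-z|}\Big)^{1/4}d\omega(\tau)<\infty.\tag{2.2}$$

Let $g_*$ be the Green function associated in the same way with $S_*=\{t\in\mathbb F:|t|<1\}$. On $S_*$ it equals $\operatorname{arcosh}(1/|t|)$ if $d=1$, and $\log(1/|t|)$ if $d=2$. Thus $\{t\in\mathbb F:g_*(t)>v\}$ has measure $A_1(v)=2/\cosh v$ or $A_2(v)=\pi e^{-2v}$. For $\rho>1$ and $0<s<d$ set
$$\Phi_s(v)=e^{sv}-1+\rho(e^{-sv}-1),\qquad\text{so that}\qquad\int\Phi_s(g_*)=s\int_0^\infty(e^{sv}-\rho e^{-sv})A_d(v)\,dv.$$
The last integral increases with $s$, is negative at $s=0$, and tends to infinity as $s\uparrow d$. We denote its unique zero by $\theta=\theta_d(\rho)\in(0,d)$. It depends continuously on $\rho$. For $d=1$ it is the number in (1.3), and
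$$\theta_2(\rho)=2\,\frac{\rho-1}{\rho+1}.\tag{2.3}$$

## 3. An extremal property of the disc and the interval

**Theorem 3.1.** *Let $S$ be admissible, $g=g_S$, $W=\int g$, and $W_*=\int g_*$. Then the following statements hold.*

(a) $\omega\{|\tau|\ge R\}\le W/R^d$ *for all $R>0$.*

(b) $W^{-1}\int(g-v)_+\le W_*^{-1}\int(g_*-v)_+$ *for all $v\ge0$.*

(c) *If $\rho>1$ and $0<s<\theta_d(\rho)$, then $\int\Phi_s(g)\le-c_0W$, where $c_0>0$ does not depend on $S$.*

*Proof.* Let $d=2$. Green's formula gives $\int|\tau|^2d\omega=2W/\pi$, which implies (a). Let $A(v)$ be the area of $\{g>v\}$. For almost every $v>0$, the flux $\int_{g=v}|\nabla g|\,|dz|$ equals $2\pi$. The coarea formula, the Cauchy–Schwarz inequality, and the isoperimetric inequality then give
$$-A'(v)=\int_{g=v}\frac{|dz|}{|\nabla g|}\ge\frac{\operatorname{length}\{g=v\}^2}{2\pi}\ge2A(v).$$
So $e^{2v}A(v)$ is nonincreasing, and $\int(g-v)_+=\int_0^\infty A(v+t)\,dt\le e^{-2v}W$. This is (b).

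Let $d=1$. In the upper half-plane, $g$ is harmonic and is bounded apart from a logarithmic singularity at $0$. It is therefore the Poisson integral of its boundary values, and
$$\pi Rg(iR)\le W,\qquad\lim_{R\to\infty}\pi Rg(iR)=W.\tag{3.1}$$
By (2.1), $g(iR)\ge\frac12(\log2)\,\omega\{|\tau|\ge R\}$. Since $\pi\log2>2$, this proves (a).

To prove (b), let $\omega_\pm>0$ be the masses of the two half-lines, and put $\gamma=\frac\pi2(\omega_--\omega_+)$. The function
$$G(z)=i\gamma+\int\operatorname{Log}(1-\tau/z)\,d\omega(\tau),\qquad\operatorname{Im}z>0,$$
is analytic, has real part $g$, and satisfies $G(iR)\to i\gamma$. The argument of $1-\tau/z$ lies in $(0,\pi)$ for $\tau>0$ and in $(-\pi,0)$ for $\tau<0$. Hence $|\operatorname{Im}G|<\pi/2$.

Put $k(x)=\operatorname{sgn}(x)(|x|-v)_+$. Its Poisson extension from both sides of the strip $|y|<\pi/2$ is
$$H(x+iy)=\int_{\mathbb R}k(x+t)P_y(t)\,dt,\qquad P_y(t)=\frac1\pi\,\frac{\cos y\,\cosh t}{\sinh^2t+\cos^2y}.$$
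Here $P_y$ is an even probability density, so $H(iy)=0$. For $x\ge0$, the sum $k(x+t)+k(x-t)$ is nondecreasing in $t\ge0$, so $H(x+iy)\ge k(x)$.

It follows that $H\circ G$ is a nonnegative harmonic majorant of $(g-v)_+$. It therefore dominates the Poisson integral of the boundary values of $(g-v)_+$. Evaluating at $iR$ and using (3.1), we obtain
$$\int(g-v)_+\le\lim_{R\to\infty}\pi R\,H(G(iR))=W\,\partial_xH(i\gamma)=W\Big(1-\frac2\pi\arctan\frac{\sinh v}{\cos\gamma}\Big).$$
The last factor is largest at $\gamma=0$, where it equals $\int_v^\infty A_1\big/\int_0^\infty A_1$. This proves (b).

Finally, for either value of $d$,
$$\Phi_s(g)=\Phi_s'(0)\,g+\int_0^\infty\Phi_s''(v)(g-v)_+\,dv,$$
and $\Phi_s''>0$. Thus (b) gives (c) with $c_0=-W_*^{-1}\int\Phi_s(g_*)$. □

## 4. Rational functions that are small at the samples

We now bound the size of a residue in terms of the values at nearby samples. Coordinates are chosen so that the pole in question is $0$ and there are typically $L$ poles per unit volume.

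Fix a countable family $\mathcal T$ of nonnegative continuous functions of compact support on $\mathbb F$ with two properties:

- It contains $0$ and all functions $s\min(g_S,M)$ with $S$ admissible and $s,M$ positive rationals.
- Every nonnegative continuous function of compact support is a uniform limit of members of $\mathcal T$ supported in a common compact set.

A *test pair* $(\phi,\psi)$ has $\psi\in\mathcal T$, and either $\phi\in\mathcal T$ or $\phi=sg_S$ with $S$ admissible and $s\in(0,d)$ rational. There are countably many test pairs.

**Theorem 4.1.** *Let $\rho>1$, $\beta\ge0$, and $h,\eta>0$. For a sequence of values $L\to\infty$, let $X,Y\subset\mathbb F\setminus\{0\}$ be disjoint finite sets, and let*
$$f(z)=1+\sum_{y\in Y}\frac{c_yz}{z-y},\qquad\#Y\le e^L,\quad|c_y|\le e^L,$$
*where $X$, $Y$, and $f$ depend on $L$. Assume that:*

(i) *distinct points of $X$ are at distance at least $\eta L^{-1/d}$;*

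(ii) *for every test pair,*
$$\frac1L\Big(\sum_{y\in Y}\phi(y)-\sum_{x\in X}\psi(x)\Big)\le\beta+\int(e^\phi-1)+\rho\int(e^{-\psi}-1)+o(1);\tag{4.1}$$

(iii) *for every $R$, $|f(x)|\le e^{-(h-o(1))L}$ uniformly over $x\in X$ with $|x|\le R$.*

*Then $h\le\beta/\theta_d(\rho)$.*

*Proof.* Write $f(z)=P(z)/\prod_{y\in Y}(1-z/y)$, where $P$ is a polynomial with $P(0)=1$. Let $\mu_L$, $\nu_L$, and $\zeta_L$ be $1/L$ times the counting measures of $X$, $Y$, and the zeros of $P$. Put $u_L=L^{-1}\log|f|$. We pass to subsequences without changing notation.

*Step 1: limits of the nodes.* By (i) and (ii), $\mu_L$ and $\nu_L$ are locally bounded. We may assume that they converge vaguely to $\mu$ and $\nu$. By (i), $\mu$ has a bounded density.

By (ii) and approximation, $\int\phi\,d\nu\le\beta+\int(e^\phi-1)$ for every bounded Borel function $\phi\ge0$ of compact support. Taking large multiples of indicators of null sets shows that $\nu$ has a density $b$. Taking $\phi=\min(\log^+b,M)$ on a ball and letting $M\to\infty$ shows that $b\log^+b$ is locally integrable. The inequality $ab\le b\log^+b+e^a$ now gives
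$$\int_{|t-z|<\epsilon}b(t)\log\frac1{|t-z|}\le2\int_{|t-z|<\epsilon}\big(b\log^+b+|t-z|^{-1/2}\big).$$
The right side tends to zero with $\epsilon$, locally uniformly in $z\in\mathbb C$. So every compactly supported part of $\nu$ has a continuous logarithmic potential.

*Step 2: the limit of $u_L$.* Let $\xi$ be area measure on a disc, or the harmonic measure of an admissible set. By subadditivity of the fourth root and (2.2), $\int|f|^{1/4}d\xi\le Ke^{5L/4}$. Hence
$$\int(u_L-5)_+\,d\xi\le K/L.\tag{4.2}$$

Given $T>1$, choose a continuous compactly supported cutoff $0\le\chi\le1$ equal to one on $|t|\le T$, and set $U_L(z)=\int\chi(t)\log|z-t|\,d\nu_L(t)$. These potentials converge in $L^1_{\rm loc}(\mathbb C)$ to a continuous function. The functions $u_L+U_L$ are subharmonic in $|z|<T$. They are locally uniformly bounded above, by (4.2) and the submean inequality. They are bounded below at $0$, because $u_L(0)=0$ and (ii) applies with $\phi=g_S/2$, $S\supset S_*$, and $\psi=0$.

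A sequence of subharmonic functions with these two properties has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [11, Theorem 4.1.9]. By a diagonal argument, $u_L\to u$ in $L^1_{\rm loc}(\mathbb C)$, where $u$ is locally a subharmonic function plus a continuous one. In particular $u$ is upper semicontinuous and locally integrable on $\mathbb F$, and $u\le5$ by (4.2). Taking Laplacians shows that $\zeta_L$ converges vaguely to a measure $\zeta$.

Let a superscript $\epsilon$ denote the average over discs of radius $\epsilon$. Then $u_L^\epsilon\to u^\epsilon$ locally uniformly, and Jensen's formula gives
$$-\int\log^+\frac\epsilon{|z-t|}\,d\nu_L(t)\le u_L^\epsilon(z)-u_L(z)\le\int\log^+\frac\epsilon{|z-t|}\,d\zeta_L(t).\tag{4.3}$$

*Step 3: $\mu\le\zeta$ on the set $\{u>-h\}$.* Let $X'$ consist of the points of $X$ within $\eta L^{-1/d}/3$ of a zero of $P$, and let $X''=X\setminus X'$. Split $\mu_L=\mu_L'+\mu_L''$ and $\mu=\mu'+\mu''$ accordingly. Distinct points of $X'$ are close to distinct zeros, so $\mu'\le\zeta$.

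If $t$ is a zero of $P$, then for every $r>0$ at most $KLr^d$ points of $X''$ lie within distance $r$ of $t$. Therefore $\int\log^+(\epsilon/|x-t|)\,d\mu_L''(x)\le K\epsilon^d$. For any continuous $\chi\ge0$ of compact support, (iii) and (4.3) yield
$$\int\chi u^\epsilon\,d\mu''\le-h\int\chi\,d\mu''+K\epsilon^d.$$
As $\epsilon\to0$ we have $u\le u^\epsilon+o(1)$ locally uniformly, so $\int\chi(u+h)\,d\mu''\le0$. Since $u$ is locally $\mu''$-integrable, $u\le-h$ holds $\mu''$-almost everywhere. This proves the claim.

*Step 4: comparison with a Green function.* Fix $0<h'<h$, a rational $s\in(0,\theta)$, and $\delta>0$. With $c_0$ from Theorem 3.1, choose $R$ so that $(h'+5)/R^d\le c_0/s$. The set
$$F=\{0\}\cup\{t\in\mathbb F:|t|\le R,\ u(t)\ge-h'\}$$
is compact. There are admissible sets $S$ with $F\subset S\subset\{|t|<R+1\}$ for which $S\setminus F$ has arbitrarily small measure. Their Green functions have the common integrable majorant $g_*(t/(R+1))$. We can therefore fix one for which $g=g_S$ satisfies $\int_{S\setminus F}g\,d\mu\le\delta$.

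Applying (2.1) to the linear factors of $f$ gives
$$0=\int u_L\,d\omega+\int g\,d\nu_L-\int g\,d\zeta_L.\tag{4.4}$$
We estimate the three terms.

The compact set $\{t\in\mathbb F\setminus S:|t|\le R\}$ lies in the open set $\{u<-h'\}$, so $u^\epsilon\le-h'$ on it for small $\epsilon$. By (4.3) and (2.2), the $\omega$-integral of $u_L-u_L^\epsilon$ over this set is at most $K\epsilon^{1/4}$. Using (4.2) for $|\tau|>R$, and then Theorem 3.1(a), we get
$$\limsup\int u_L\,d\omega\le-h'+(h'+5)W/R^d.$$

Next, apply (ii) with $\phi=sg$ and $\psi=s\min(g,M)$, and let $M\to\infty$. Theorem 3.1(c) gives
$$\limsup\int g\,d\nu_L\le\int g\,d\mu+\frac{\beta-c_0W}s.$$

Finally, lower semicontinuity of $g$ and Step 3 give
$$\liminf\int g\,d\zeta_L\ge\int g\,d\zeta\ge\int g\,d\mu-\delta.$$

Inserting these bounds in (4.4) and using the choice of $R$, we find $h'\le\beta/s+\delta$. Now let $\delta\to0$, $s\uparrow\theta$, and $h'\uparrow h$. □

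## 5. Bounds for the small singular values

In this section $C$ is as in Definition 2.1, $\alpha\in[0,1)$ is fixed, and $k=\lceil n^\alpha\rceil$.

### 5.1. Approximate null vectors

**Lemma 5.1.** *If $\rho>1$, then $\sigma_{n+1-k}(C)\le n^{1/d-(1-\alpha)/\theta+o(1)}$. If $\rho<1$, then there is $c_1>0$ such that w.h.p. $\sigma_n(C)\le e^{-c_1n}$.*

*Proof.* Let $\rho'>\rho$. There is a point of continuity of $p$ and $q$ at which $(\lim m/n)\,p<\rho'q$. Take a small ball $J$ around it. By Poisson comparison, there are independent homogeneous Poisson processes $Y$ and $X$ on $J$, of intensities $\lambda_0n$ and $\rho'\lambda_0n$ for some $\lambda_0>0$, such that w.h.p. $Y$ consists of poles and $X$ contains all samples in $J$.

Consider a ball of radius $\ell$ in $J$, which we call a window, and rescale it to $S_*$. The intensities become $N=\lambda_0n\ell^d$ and $\rho'N$. If $d=2$, let $\Omega'$ be the unit disc. If $d=1$, let $\Omega'$ be the lens $|\arg\frac{1+z}{1-z}|<\gamma$, where $\gamma<\pi$. Let $\varphi$ map $\Omega'$ conformally onto the unit disc with $\varphi(0)=0$, and put $\tilde g=-\log|\varphi|$. For $d=2$ we have $\tilde g=g_*$, and for $d=1$ we have $\tilde g\uparrow g_*$ as $\gamma\uparrow\pi$.

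Fix $\delta>0$ and define
$$B(z)=\prod_{x\in X,\ |x|<1}b_x(z)\Big/\prod_{y\in Y,\ \delta<|y|<1}b_y(z),\qquad b_w=\frac{\varphi-\varphi(w)}{1-\overline{\varphi(w)}\varphi}.$$
Then $|B|=1$ on $\partial\Omega'$. The variable $Z=\log|B(0)|$ is compound Poisson, with $\log\mathbb Ee^{sZ}=N\Psi(s)$ and
$$\Psi(s)=\int_{\delta<|t|<1}(e^{s\tilde g}-1)+\rho'\int_{|t|<1}(e^{-s\tilde g}-1).$$

Let $r$ be the sum of the principal parts of $B$ in $\Omega'$, and let $c\in\mathbb C^n$ be its vector of residues. For $z\notin\partial\Omega'$, the residue theorem gives
$$r(z)=B(z)\mathbf 1_{\Omega'}(z)-\frac1{2\pi i}\oint_{\partial\Omega'}\frac{B(\tau)}{\tau-z}\,d\tau.$$
The first term vanishes at every sample, whether inside or outside the window. Evaluating at the samples and at $0$, we obtain, in the rescaled coordinate,
$$|r(x_i)|\le K\,\frac{\log(2+1/\operatorname{dist}(x_i,\partial\Omega'))}{1+|x_i|},\qquad\|c\|_1\ge\delta\,(e^Z-K).\tag{5.1}$$

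Suppose $\rho>1$ and fix $s\in(\theta,d)$. Since $\int\Phi_s(g_*)>0$, we can choose $\rho'$, $\delta$, and $\gamma$ so that $\Psi(s)>0$. The convex function $\Psi$ has $\Psi(0)=0$ and $\Psi'(0)<0$. It therefore has a zero $\theta'\in(0,s)$, and $\Psi'(\theta')>0$. Put $h=(1-\alpha)/s$ and choose $\ell$ so that $N\Psi'(\theta')=hL$. Cramér's theorem [8] gives
$$\mathbb P(Z\ge hL)=\exp\big(-N\theta'\Psi'(\theta')+o(N)\big)=n^{-\theta'h+o(1)}.$$
The ball $J$ contains on the order of $n/L$ disjoint windows, and $1-\theta'h>\alpha$. By independence, w.h.p. at least $2k$ of them have $Z\ge hL$.

W.h.p. every ball of radius $\ell$ contains at most $L^2$ nodes, and the distances in (5.1) exceed $n^{-2}$ for all windows and samples. For each of the $2k$ windows we then have $\|c\|_2\ge n^{h-o(1)}$ and $\|Cc\|_2\le\ell^{-1}L^{K}$. After normalization these vectors are orthonormal, since their supports are disjoint. Hence the squares of the $2k$ smallest singular values sum to at most $2k\,n^{2(1/d-h)+o(1)}$. It follows that $\sigma_{n+1-k}\le n^{1/d-h+o(1)}$, and we let $s\downarrow\theta$.

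If $\rho<1$, take $\rho'<1$ and $\delta$ so small that $\Psi'(0)>0$. Use the single window $J$, for which $N$ is proportional to $n$. By the law of large numbers, w.h.p. $Z\ge N\Psi'(0)/2$. The distances in (5.1) again exceed $n^{-2}$ w.h.p., and the claim follows. □

### 5.2. Interior poles

Call a point $y$ *interior* if $nq(y)\ge L^{5/4+d/2}$ in the Gaussian case, and if $L^{5/4}/n\le y\le1-L^{5/4}/n$ in the uniform case. Other poles are called *outer*. The set of interior points has measure $O(L)$, and the expected number of outer poles is $O(L^3)$. With $\ell(y)=(L/(nq(y)))^{1/d}$, direct calculation shows that
$$q(y+\ell(y)t)/q(y)\to1\quad\text{uniformly for interior }y\text{ and }|t|\le3\log L.\tag{5.2}$$

**Lemma 5.2.** *Let $\rho>1$ and $\epsilon>0$. W.h.p. there is a set $\mathcal G$ of indices of interior poles such that every unit vector $c$ satisfies*
$$\|c_{\mathcal G}\|_2\le n^{-1/2}+n^{(1-\alpha)/\theta-1/d+\epsilon}\,\|Cc\|_2.\tag{5.3}$$
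*If $\alpha=0$, then $\mathcal G$ contains all interior indices. If $\alpha>0$, fewer than $k$ indices lie outside $\mathcal G$.*

*Proof.* Fix $1<\rho'<\rho''<\rho$ and a small $\delta>0$, and put $\theta'=\theta_d(\rho')$. W.h.p. the samples contain a Poisson process $\Pi$ of intensity $\rho''nq$, independent of the poles. For an interior pole $y_j$, define
$$\ell_j=\ell(y_j),\qquad n^{a_j}=nq(y_j),\qquad\beta_j=(a_j-\alpha)_++\delta.$$
Note that $0<a_j\le1$.

Condition on $y_j$ and use the coordinate $t=(z-y_j)/\ell_j$. Let $Y$ be the set of the other poles. Tile $\mathbb F$ with cells of side $\eta L^{-1/d}$, and shrink each about its center by the factor $1-\eta$. Form $X$ by keeping one point of $\Pi$ from each occupied shrunken cell. The points of $X$ are $\eta^2L^{-1/d}$-separated. The shrunken cells are occupied independently, and by (5.2) those in a fixed bounded set are occupied with probability
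$$1-\exp\big(-\rho''(1-\eta)^d\eta^d\big)+o(1).$$
We fix $\eta$ so small that this exceeds $\rho'\eta^d$.

For a fixed test pair, independence and (5.2) give
$$\mathbb E\exp\Big(\sum_Y\phi-\sum_X\psi\Big)\le\exp\Big(L\int(e^\phi-1)+L\rho'\int(e^{-\psi}-1)+o(L)\Big),$$
uniformly in $y_j$. Consider (4.1) with $\beta_j,\rho'$ in place of $\beta,\rho$ and without the $o(1)$ term. By Markov's inequality it fails with probability at most $n^{-\beta_j+o(1)}$.

Enumerate the test pairs, and call $j$ *good* if this inequality holds for the first $T_n$ of them. If $T_n\to\infty$ slowly enough, the conditional probability that $j$ is not good is at most
$$n^{-\beta_j+\delta/2}\le n^{\alpha-\delta/2}/(nq(y_j)).$$
The expected number of interior indices that are not good is therefore $O(Ln^{\alpha-\delta/2})=o(n^\alpha)$.

Let $\mathcal G$ consist of the good indices with $a_j\ge\alpha-\delta$. If $\alpha>0$, the expected number of poles that are outer or have $a_j<\alpha-\delta$ is $O(L^3+n^{\alpha-\delta})$. Markov's inequality gives both assertions about the size of $\mathcal G$.

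Let $M_j$ be the maximum of $|r_c|$ over the points of $\Pi$ within $\ell_j\log L$ of $y_j$, or zero if there are none. We claim that, for large $n$, every good $j$ and every unit vector $c$ satisfy
$$|c_j|\le n^{-1}+\ell_j\,n^{\beta_j/\theta'+\delta}M_j.\tag{5.4}$$
Otherwise there is a sequence of configurations, indices, and vectors violating (5.4), along which $\beta_j$ converges to some $\beta$. In the coordinate $t$, the function $f=(z-y_j)r_c(z)/c_j$ has the form required in Theorem 4.1, because $|c_j|>1/n$. Conditions (i) and (ii) hold by construction, with ratio $\rho'$. Condition (iii) holds with $h=\beta/\theta'+\delta$. This contradicts the theorem.

Since $\theta'<d$, the function $(a-\alpha)_+/\theta'-a/d$ increases on $[\alpha,1]$. So for $j\in\mathcal G$ the coefficient of $M_j$ in (5.4) is at most $n^{(1-\alpha)/\theta'-1/d+K\delta}$.

If the balls defining $M_j$ and $M_{j'}$ intersect, then $|y_{j'}-y_j|\le3\ell_j\log L$ by (5.2). Hence w.h.p. each sample belongs to at most $L^2$ of these balls, and $\sum_jM_j^2\le L^2\|Cc\|_2^2$. Taking the Euclidean norm of (5.4) over $\mathcal G$, with $\rho'$ close to $\rho$ and $\delta$ small, proves (5.3). □

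### 5.3. Outer poles

Near an outer pole, the density $q$ need not be approximately constant on the relevant scale. We express the residue there through nearby samples and interior residues.

**Lemma 5.3.** *Let $\rho>1$, and let $\mathcal I$ be the set of interior indices. W.h.p., for every outer pole $y_j$ and every unit vector $c$,*
$$|c_j|\le n^{o(1)}\big(\|Cc\|_2+\|c_{\mathcal I}\|_2+n^{-2}\big),$$
*where the $o(1)$ term is deterministic.*

*Proof.* W.h.p. the samples contain a Poisson process $\Pi$ of intensity $nq$, independent of the poles. In this proof, "node" means a pole or a point of $\Pi$.

In the Gaussian case put $\lambda=L^{-1/2}$ and $\mathcal E=\{L^{-2}\le nq<L^{5/4+d/2}\}$. In the uniform case put $\lambda=L^{5/4}/n$ and let $\mathcal E$ be the noninterior part of $[0,1]$. W.h.p. all outer poles lie in $\mathcal E$. Cover $\mathcal E$ by $O(L^2)$ deterministic balls of radius $\lambda$ with centers in $\mathcal E$.

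Fix one center $w$, use the coordinate $t=(z-w)/\lambda$, and set
$$T=L^{1/20},\qquad\delta=e^{-L^{1/10}},\qquad H=\log^2L,\qquad D=\lceil200L/\log L\rceil.$$
The rescaled intensity $nq\lambda^d$ is at most $L^{5/4}$ on $\mathcal E$, and at most $e^{5T}$ on $|t|\le3T$. Let $\mathcal W=\mathcal E\cap\{|t|\le T\}$, and let $Y$ and $X$ be the sets of poles and of points of $\Pi$ in $\mathcal W$. Each of the following events fails with probability smaller than any power of $1/L$. Thus w.h.p. they hold for all centers.

1. *The nodes in $|t|\le3T$ are $\delta$-separated.* Indeed, the expected number of closer pairs is at most $KT^2e^{10T}\delta$. In particular there are only $n^{o(1)}$ such nodes.

2. *There are points $z_1,\dots,z_D\in\Pi\setminus\mathcal E$ with $|z_l-(1+l/D)H\mathbf e|\le H/(4D)$,* where $\mathbf e$ is the unit vector pointing from $w$ toward the mean of $q$. These balls consist of interior points, and each has expected count at least $L^{1/4}$. In the Gaussian case this holds because the intensity on them exceeds $L^{-3}e^H$.

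3. *We have $|\#Y-\#X|\le KL^{0.9}$ and, for all complex $z$ with $|z|\le2T$,*
$$\Big|\sum_{y\in Y}\log\max(|z-y|,\delta)-\sum_{x\in X}\log\max(|z-x|,\delta)\Big|\le KL^{0.9}.$$
For fixed $z$, the two sums have the same mean, terms bounded by $L^{0.1}$, and variance $O(L^{1.55})$. Bernstein's inequality bounds the probability of a deviation $L^{0.9}$ by $2\exp(-L^{1/4}/K)$. The same applies to the two counts. A net of mesh $\delta/L^2$ has $\exp(O(L^{0.1}))$ points and gives the bound for all $z$.

Define $Q=Q_0Q_1$, where
$$Q_0(z)=\frac{\prod_{y\in Y}(z-y)}{\prod_{x\in X}(z-x)},\qquad Q_1(z)=\prod_{l=1}^D\frac H{z-z_l}.$$
For any $z$, the $l$-th nearest of $z_1,\dots,z_D$ is at distance at least $(l-1)H/(4D)$. Hence $|Q_1(z)|$, with its nearest factor omitted, is at most $(4e)^D=n^{o(1)}$. Also $|Q_1|\ge3^{-D}$ on $|z|\le1$.

Let $y_j\in Y$ satisfy $|y_j|\le1$. These bounds and events 1 and 3 give three estimates:

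- $|Q'(y_j)|\ge n^{-o(1)}$;
- all residues of $Q$ have modulus at most $n^{o(1)}$;
- $|Q(y_l)|\le n^{o(1)}$ for every pole with $|y_l|\le T$.

At a pole with $|y_l|>T$ we have $|Q_0(y_l)|\le|y_l|^{KL^{0.9}}$. For $|y_l|\le2T$ this follows from events 1 and 3. Beyond that radius it follows from the maximum principle applied to $z^{\#X-\#Y}Q_0(z)$. Moreover, $|Q_1(y_l)|\le(2H/|y_l|)^D\le|y_l|^{-D/2}$. Therefore $|Q(y_l)|\le T^{-D/3}\le n^{-3}$.

Let $r=\lambda r_c$, written in the rescaled coordinate. The function $r(z)Q(z)/(z-y_j)$ is $O(z^{-2})$ at infinity, so its residues sum to zero:
$$c_jQ'(y_j)=-\sum_{x\in X\cup\{z_1,\dots,z_D\}}\frac{r(x)\operatorname{Res}_xQ}{x-y_j}-\sum_{y_l\notin Y}\frac{c_l\,Q(y_l)}{y_l-y_j}.$$
All denominators have modulus at least $\delta$. The first sum has $n^{o(1)}$ terms, and $|r(x)|\le\|Cc\|_2$ in each. In the second sum, the poles with $|y_l|\le T$ are interior and number $n^{o(1)}$, while the others contribute at most $n^{-2}$. The lemma follows. □

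## 6. Main theorem and application to random test matrices

**Theorem 6.1.** *Let $C$ be a random Cauchy matrix in the sense of Definition 2.1, with oversampling ratio $\rho$.*

(a) *If $\rho>1$ and $\theta=\theta_d(\rho)$, then*
$$\kappa_2(C)=n^{1/d+1/\theta+o(1)}.$$
*Moreover, for every fixed $\alpha\in[0,1)$ and $k=\lceil n^\alpha\rceil$,*
$$\sigma_{n+1-k}(C)=n^{1/d+o(1)}\,(k/n)^{1/\theta}.\tag{6.1}$$

(b) *If $\rho<1$, then there is $c_2>0$ such that w.h.p. $\kappa_2(C)\ge e^{c_2n}$.*

*Proof.* Lemma 5.1 gives the upper bound in (6.1). For the lower bound, let $E=(1-\alpha)/\theta-1/d$.

If $\alpha>0$, Lemma 5.2 shows that $\|Cc\|_2\ge\frac12n^{-E-\epsilon}$ for all unit vectors supported on $\mathcal G$. The vectors supported on $\mathcal G$ form a subspace of codimension less than $k$, so the minimax principle gives the bound.

If $\alpha=0$, then $E>0$ and $\mathcal G=\mathcal I$. W.h.p. there are at most $L^4$ outer poles. Lemmas 5.2 and 5.3 therefore give, for every unit vector $c$,
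$$1\le n^{o(1)}\big(n^{-1/2}+n^{E+\epsilon}\|Cc\|_2\big).$$
This completes the proof of (6.1).

To finish (a), we show that $\|C\|_2=n^{2/d+o(1)}$. Since the densities are bounded, w.h.p. all distances $|x_i-y_j|$ exceed $n^{-2/d-\epsilon}$. The sum of $|x_i-y_j|^{-2}$ over the pairs with this property has expectation $O(n^{4/d+\epsilon})$. This bounds the Frobenius norm.

For the lower bound, fix an interval or square on which $q$ is bounded below. Since $\rho>1$, w.h.p. the samples and poles there contain independent Poisson processes of intensity proportional to $n$. Divide the set into about $n^{2-\epsilon}$ equal cells. Each cell meets both processes with probability of order $n^{-2+2\epsilon}$, independently of the others. So w.h.p. some cell does, and $C$ has an entry of modulus at least $n^{(2-\epsilon)/d}/K$.

Part (b) follows from Lemma 5.1, since w.h.p. $\|C\|_2\ge|x_1-y_1|^{-1}\ge1/n$. □

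When $p=q$ we have $\rho=\lim m/n$. The case $d=1$ gives (1.3). For $d=2$, formula (2.3) gives $1/2+1/\theta=\rho/(\rho-1)$, which is (1.2).

The test matrices of [5, Section 6] have entries $1/(z_i+y_j)$, where each of the vectors $z$ and $y$ is standard normal or uniform on $[0,1]$. Up to sign they have the form (1.1) with $x_i=-z_i$. If $m/n\to a>1$, Theorem 6.1 classifies them as follows.

| $z$ | $y$ | $\rho$ | $\kappa_2(C)$ |
|---|---|---|---|
| normal | normal | $a$ | $n^{1+1/\theta_1(\rho)+o(1)}$ |
| normal | uniform | $a/\sqrt{2\pi e}>1$ | $n^{1+1/\theta_1(\rho)+o(1)}$ |
| normal | uniform | $a/\sqrt{2\pi e}<1$ | at least exponential |
| uniform | either | $0$ | at least exponential |

For normal $z$ and uniform $y$, the transition thus occurs at $m/n=\sqrt{2\pi e}\approx4.13$. Figure 6.1 of [5] uses these distributions with $m/n=2$, on the exponential side.

The transition has a direct meaning for LS solvers. For an independent Gaussian right-hand side $b$, the factor $\|C^\dagger\|_2\|b\|_2/\|C^\dagger b\|_2$ is at most $n^{1/2+o(1)}$, as one sees by projecting $b$ on the last left singular vector. The classical error bound for Householder QR [5, (6.2)] then guarantees any fixed accuracy with $O(\log n)$ bits of precision when $\rho>1$. When $\rho<1$, the same bound needs a number of bits at least proportional to $n$.

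## 7. Conclusions and future work

For the matrices of Definition 2.1, a uniform local excess of samples over poles, however small, makes the condition number polynomial in the dimension. A local deficit makes it at least exponential. In the polynomial regime, the order of the small singular values is already attained by rare clusters of about $\log n$ nodes. The extremal shapes are an interval on the line and a disc in the plane.

The results are asymptotic, and the compactness argument of Section 4 gives no rate for the $o(1)$ terms. They therefore do not predict numerical values at the sizes used in [5]. The critical case $\rho=1$ remains open, including the range $m-n=o(n)$ for equal distributions. So does the case of poles uniformly distributed in a planar domain, where the boundary leads to a different extremal problem.
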